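# The Exact Error of Tukey Depth Mechanisms in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism over Tukey depth privately estimates the mean of a Gaussian with unknown covariance. Existing analyses bound its error only up to constants, while experiments suggest that those constants are unusually good. We determine the error exactly.

For $n$ samples in $d$ dimensions, let $a=\sqrt{d/n}$ and $b=\sqrt{8\pi}\,d/(\varepsilon n)$. As $d\to\infty$ with $a,b\to0$, the Mahalanobis error is $(1+o(1))(a^{4/3}+b^{4/3})^{3/4}$ whenever $b\ge a$. A phase transition occurs at $b=a$, beyond which a one-dimensional variational problem gives the error. We also prove that no exponential mechanism with a sensitivity-one score has error below $(1-o(1))\sqrt{a^2+b^2}$. Tukey depth is therefore always within a factor $2^{1/4}$ of the best score, and it is optimal when either term dominates. The main step is to compute a negative exponential moment of the ground state energy of a spherical spin glass.

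## I. Introduction

The sample complexity of private Gaussian mean estimation is well understood up to constant and logarithmic factors. Those factors, however, decide which algorithm an analyst should use. Brown and Zakynthinou [1] implemented Tukey depth mechanisms and found them much more accurate on small samples than methods based on Gaussian noise. They suggested that better constants are part of the explanation. The available bounds cannot confirm this, predict the observed error curves, or say whether another score would do much better.

We answer these questions in high dimensions. Write $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|_2$ and
$$a=\sqrt{\frac dn},\qquad b=\frac{\sqrt{8\pi}\,d}{\varepsilon n},\qquad \lambda=\frac ab .$$
Here $a$ is the error of the empirical mean $\bar x$. One might expect privacy to add an independent error of size $b$, for a total of $\sqrt{a^2+b^2}$. The truth is different: when $b\ge a$, the output $\tilde\mu$ satisfies
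$$\|\tilde\mu-\mu\|_\Sigma=(1+o(1))\big(a^{4/3}+b^{4/3}\big)^{3/4}. \tag{1}$$

### A. Background: Two Tukey Depth Mechanisms

The Tukey depth of $y$ in a dataset $x$ is
$$T_x(y)=\min_{\|u\|=1}\#\{i:\langle x_i,u\rangle\ge\langle y,u\rangle\}.$$
Both mechanisms in [1] sample from a density proportional to $e^{\varepsilon T_x(y)/2}$. *BoxEM* [3], [4] restricts this density to a fixed box and satisfies pure differential privacy. *REM* [2] restricts it to $\{T_x\ge n/4\}$, after a propose-test-release (PTR) check, and satisfies approximate differential privacy.

Throughout, $x\sim\mathcal N(\mu,\Sigma)^{\otimes n}$ with $\Sigma\succ0$, and we take any sequence of parameters with
$$d\to\infty,\qquad n/d\to\infty,\qquad \varepsilon n/d\to\infty. \tag{2}$$
The last two conditions say that $a,b\to0$.

For BoxEM, we assume that the box contains $E=\{y:\|y-\mu\|_\Sigma\le1\}$ and that $\log(\mathrm{Vol}(\text{box})/\mathrm{Vol}(E))=o(\varepsilon n)$. For REM, we assume $\log(1/\delta)=o(\varepsilon n)$. The parameter $\varepsilon$ always refers to the sampling step. We show in Section V that a budget of $o(\varepsilon)$ suffices for the PTR check.

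### B. Our Contributions: The Error Curve and Its Near-Optimality

Let $\xi(t)=\arcsin t-t$. Call $\varphi:[q,1)\to(0,\infty)$ *admissible* if it is concave and nonincreasing, and define
$$P_q(\varphi)=\frac12\int_q^1\Big(\xi''\varphi+\frac1\varphi\Big),\qquad \Gamma(q)=\min_{\varphi\text{ admissible}}P_q(\varphi).$$
Appendix A constructs the unique minimizer $\varphi_q$. Put $\chi(q)=\varphi_q(q)$. For each $\lambda>0$, the equation $\chi(q)=\lambda q$ has exactly one solution $q\in(0,1)$, and we set
$$\rho(\lambda)^2=\frac1{\sqrt{1-q^2}}+\frac1{\lambda^2q}. \tag{3}$$

**1) The exact error.**

**Theorem 1.** *Under the assumptions above, BoxEM and REM both satisfy*
$$\|\tilde\mu-\mu\|_\Sigma=(1+o_P(1))\,\rho(\lambda)\,a,\qquad \|\tilde\mu-\bar x\|_\Sigma^2=\big(\rho(\lambda)^2-1+o_P(\rho(\lambda)^2)\big)a^2 .$$
*For any deterministic $v\neq0$, the law of $\sqrt n\,\langle v,\tilde\mu-\mu\rangle/(\rho(\lambda)\sqrt{v^\top\Sigma v})$ converges to $\mathcal N(0,1)$.*

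*For $\lambda\le1$ we have $\rho(\lambda)=(1+\lambda^{-4/3})^{3/4}$, which is (1). For $\lambda>1$, $\rho(\lambda)$ is strictly larger than this expression, and $\rho(\lambda)^2-1\sim1/(\chi(0)\lambda)$ as $\lambda\to\infty$.*

Numerically, $\chi(0)\approx2.41$. So for large fixed $\lambda$, the cost of privacy $\|\tilde\mu-\bar x\|_\Sigma$ plotted in [1] is about $0.64\sqrt{ab}$, which is much larger than $b$.

**2) No other score does much better.** Sensitivity refers to replacing one data point.

**Theorem 2.** *Assume (2). Let $s_x(y)$ be any score of sensitivity at most one. Let $\tilde\mu$ be a function of a sample from the density proportional to $e^{\varepsilon s_x(y)/2}$, with respect to any data-independent base measure. Suppose that $\|\tilde\mu-\mu\|_2\le\alpha$ with probability $1-o(1)$, uniformly over $\mathcal N(\mu,I)$ with $\|\mu\|_2\le2$. Then*
$$\alpha^2\ge(1-o(1))(a^2+b^2).$$
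*Moreover, $\rho(\lambda)\,a\le2^{1/4}\sqrt{a^2+b^2}$ for every $\lambda$.*

Thus Tukey depth, which does not know $\Sigma$, is within 19% of every score that does. It attains the optimal constant as $\lambda\to0$ and as $\lambda\to\infty$. Every $\varepsilon$-differentially private algorithm is an exponential mechanism with parameter $2\varepsilon$ [5], so all such algorithms obey the lower bound with $b/2$ in place of $b$.

**3) A few directions do not suffice.** To save time, [1] minimizes over $k$ random directions and suggests that $k$ of order $d$ preserves accuracy. This fails in high dimensions.

**Proposition 3.** *Let $\Sigma=I$ and $b\ge a$. Run BoxEM with depth computed from any $k$ unit vectors and their negatives. With probability $1-o(1)$, its error is at least $c\,b\sqrt{d/\log(2+k/d)}$, where $c>0$ is an absolute constant.*

## II. Preliminaries

An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* if its probability is at least $1-e^{-cd}$ for large $d$. Constants $c,C>0$ may depend on fixed parameters, but not on $n$ or $d$. We write $B_R$ for the Euclidean ball of radius $R$, and
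$$\omega(t)=\xi''(t)^{-1/2}=(1-t^2)^{3/4}t^{-1/2},\qquad \theta(t)=t\xi'(t)-\xi(t).$$
Appendix A shows that $\chi$ is continuous and positive on $[0,1)$, and that $\chi\le\omega$.

**Fact 4** (VC bounds; see [6, Theorem 3.12]). *Let $x\sim\mathcal N(0,I)^{\otimes n}$ and $\nu(A)=\#\{i:x_i\in A\}-n\Pr[x_1\in A]$. W.h.p., $|\nu(A)|\le C\sqrt{nd}$ for all halfspaces $A$. For $\tau\le1/2$, the expected supremum of $|\nu(A)-\nu(A')|$ over halfspaces with $\Pr[x_1\in A\triangle A']\le\tau$ is at most $C\sqrt{\tau nd\log(1/\tau)}+Cd\log(1/\tau)$.*

A *mixture* is a power series $\zeta$ with nonnegative coefficients that is $\frac12$-Hölder on $[-1,1]$. The *field with mixture $\zeta$* is the centered Gaussian process $H$ on $B_1$ with covariance $\zeta(\langle u,v\rangle)/d$. It is a sum of independent homogeneous polynomials. The function $\xi(t)=\sum_k\xi_kt^k$ is a mixture containing only odd degrees $k\ge3$.

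**Fact 5** (Regularity).

*(a) Uniformly in $d$, $\mathbb E\sup_{\|u-v\|\le\tau}|H(u)-H(v)|\to0$ as $\tau\to0$. Also uniformly in $d$, the expected supremum norm of the part of $H$ of degree above $k$ tends to zero as $k\to\infty$.*

*(b) On a ball of fixed radius less than one, $H$ and its first three derivatives have operator norm at most $C$ with overwhelming probability.*

Part (a) is Dudley's entropy bound. For (b), a standard Gaussian $k$-tensor has expected operator norm at most $k\sqrt d$. Sum over $k$ and apply Gaussian concentration.

**Fact 6** (Ground states). *Let $\zeta$ be a polynomial mixture with $\zeta''\not\equiv0$.*

*(a) ([7, Theorem 1], [8, Eq. (1.2.3)].) In probability,*
$$\max_{\|u\|=1}H(u)\to\frac12\inf_\varphi\Big\{\zeta'(0)\varphi(0)+\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)\Big\},$$
*where $\varphi$ ranges over admissible functions on $[0,1)$.*

*(b) ([9, Corollary 1.7].) Suppose $\zeta'(0)=0$, and fix $M$ and $\eta>0$. W.h.p. there are $M$ unit vectors with pairwise inner products in $[-\eta,\eta]$, each attaining the maximum up to $\eta$.*

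Both parts extend to nonpolynomial mixtures by truncation and Fact 5(a). Indeed, the truncated infima are at most the full one. Their minimizers are concave and uniformly bounded, so a subsequence converges pointwise, and Fatou's lemma gives the reverse inequality in the limit.

We apply Fact 6 to slices of the sphere. For $p\in[0,1)$, let
$$\hat\xi_p(t)=\xi(p+(1-p)t)-\xi(p)-(1-p)\xi'(p)t .$$
By a linear change of variables, for $\Delta\ge0$ the maximum of the field with mixture $\hat\xi_p(t)+(1-p)\Delta t$ converges to
$$\inf_\varphi\big\{\tfrac12\Delta\varphi(p)+P_p(\varphi)\big\}. \tag{4}$$

**Fact 7** (Hessians; [9, Lemma 2.14], [10]). *Let $G$ have a mixture $\zeta$ with radius of convergence above one, let $e$ be a unit vector, and put $\sigma^2=\zeta''(1)$. The restriction $W$ of $\nabla^2G(e)$ to $e^\perp$ is independent of $(G(e),\nabla G(e))$. It is a GOE matrix, and for each $\eta>0$ its norm is at most $2\sigma+\eta$ with overwhelming probability. Its spectral measure lies in any given weak neighborhood of the semicircle law $\mathrm{sc}$ on $[-2\sigma,2\sigma]$, except with probability $e^{-cd^2}$.*

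Set $\Omega(\Lambda)=\int\log(\Lambda-t)\,\mathrm{sc}(dt)$ for $\Lambda\ge2\sigma$, and $\Omega(\Lambda)=-\infty$ otherwise. Truncating the logarithm from below, Fact 7 shows that whenever $\Lambda_d\to\Lambda$,
$$\limsup\tfrac1d\log\mathbb E\big[\det(\Lambda_dI-W);\ -CI\preceq W\preceq\Lambda_dI\big]\le\Omega(\Lambda). \tag{5}$$
The function $\Omega$ is strictly concave on $[2\sigma,\infty)$. At $\Lambda=1/z+z\sigma^2$, where $0<z\le1/\sigma$, it has value $-\log z+z^2\sigma^2/2$ and derivative $z$.

## III. Related Work

Kaplan, Sharir, and Stemmer [4] used the exponential mechanism over Tukey depth to find a point in the convex hull. Liu, Kong, Kakade, and Oh [3] and Brown, Gaboardi, Smith, Ullman, and Zakynthinou [2] applied it to mean estimation, and [1] refined the bound for BoxEM. These accuracy analyses replace empirical depth by population depth, with an error of order $\sqrt{nd}$. That error is as large as the effect we measure.

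For known covariance, Hopkins, Kamath, Majid, and Narayanan [11] give a polynomial-time estimator with a nearly optimal rate. Chen, Ding, Majid, and McKelvie [12] also attain the optimal constant in the nonprivate term, though not in the privacy term. Awan, Kenney, Reimherr, and Slavković [13] prove a central limit theorem for exponential mechanisms with smooth scores on a fixed parameter space. Our lower bound follows the score attack of Cai, Wang, and Zhang [14], modified so that the two error terms add.

Massé [15] describes the Gaussian limit of empirical depth in fixed dimension, and Minsker and Shen [16] use it to study the deepest regions. Briend, Lugosi, and Oliveira [17] study when random directions approximate depth well. We know of no earlier formula for the error of a Tukey depth mechanism in growing dimension.

*Tools from spin glasses.* Our problem concerns unusually *small* maxima of a random field. For quadratic fields, Fyodorov and Le Doussal [18] studied these deviations by the replica method, and Dembo and Zeitouni [19] treated them rigorously. Lacroix-A-Chez-Toine, Fyodorov, and Le Doussal [20] give replica predictions for general mixtures, which we do not use.

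We borrow several ideas:

- Lemma 9 is Subag's uniform concentration argument [21].
- The determinant calculation follows Auffinger, Ben Arous, and Černý [22].
- Huang and Sellke [9] show that a critical point is nearly a global maximum by bounding each slice around it.
- Transferring exponentially likely events out of a planted model goes back to Achlioptas and Coja-Oghlan [23].
- Appendix B uses Lindeberg's method, as developed by Chatterjee [24].

## IV. The Mechanism on a Gaussian Field

Let $H$ be the field with mixture $\xi$. Define
$$D(h)=\max_{\|u\|=1}\{H(u)+\langle h,u\rangle\},\qquad F(A)=\frac1d\log\frac1{\mathrm{Vol}(B_1)}\int_Ae^{-\lambda dD(h)}\,dh .$$
Section V shows that the rescaled output $h=\Sigma^{-1/2}(\tilde\mu-\bar x)/a$ behaves like a sample from $e^{-\lambda dD(h)}$.

Fact 6 gives $D(h)$ for a typical $h$, but this is not enough. The points where $D$ is smaller by a constant are exponentially rare, and they also receive exponentially more weight.

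For $q\in(0,1)$, put
$$r^2=\frac1{\lambda^2q}+\xi'(q),\qquad f=-1-\log\lambda-\tfrac12\log q-\tfrac12\lambda^2\theta(q).$$

**Proposition 8.** *Fix $\lambda>0$ and any $q$ with $\chi(q)=\lambda q$. Fix $R\ge r+2$ and $\eta>0$, and let $A_\eta=\{h\in B_R:|\|h\|-r|\ge\eta\}$. There is $c>0$ such that, w.h.p.,*
$$F(A_\eta)\le f-\lambda\Gamma(q)-c,\qquad F(B_R)\ge f-\lambda\Gamma(q)-o(1).$$

The proof compares $D$ with the maximum over a smaller sphere, where the field is smooth:
$$D_q(h)=\max_{\|m\|^2=q}\{H(m)+\langle h,m\rangle\}.$$
We show that $D\ge D_q+\Gamma(q)-o(1)$ throughout $B_R$. We then show that near-equality holds on a set of sufficient weight.

### A. A Bound That Holds at Every Point

**Lemma 9.** *Fix $q\in(0,1)$ and $R,\eta>0$. W.h.p., $D(h)\ge D_q(h)+\Gamma(q)-\eta$ for all $h\in B_R$.*

*Proof.* Fix $m$ with $\|m\|^2=q$. For unit vectors $v\perp m$, write
$$H(m+\sqrt{1-q}\,v)=H(m)+\sqrt{1-q}\,\langle\nabla H(m),v\rangle+H_m(v).$$
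The remainder $H_m$ has mixture $\hat\xi_q$. Let $Y_m$ be the maximum of $\frac1M\sum_jH_m(v_j)$ over unit vectors $v_1,\dots,v_M\perp m$ with pairwise inner products in $[-1/M,1/M]$.

By Fact 6(b) and (4), the median of $Y_m$ is eventually at least $\Gamma(q)-\eta/4$. Each average in the maximum has variance at most $2\xi(1)/(Md)$. Gaussian concentration gives
$$\Pr[Y_m<\Gamma(q)-\eta/2]\le e^{-cM\eta^2d}$$
with $c$ absolute. For any fixed $\tau>0$, we can therefore choose $M$ so large that, w.h.p., $Y_m\ge\Gamma(q)-\eta/2$ at every point of a $\tau$-net of the sphere $\|m\|^2=q$.

The mean of the $v_j$ has norm at most $\sqrt{2/M}$. Averaging over the maximizing tuple and using Fact 5(b), every net point satisfies
$$D(h)\ge H(m)+\langle h,m\rangle+\Gamma(q)-\eta/2-(C+R)\sqrt{2/M}.$$
Passing from the net to the sphere costs at most $(C+R)\tau$. Take $\tau$ small and then $M$ large. ∎

### B. The Upper Bound

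Assume $\lambda q\le\omega(q)$, as holds in Proposition 8. Let $G(e)=H(\sqrt q\,e)$, which has mixture $\zeta(t)=\xi(qt)$. Then $\sigma^2=q^2\xi''(q)$, so $\lambda\sigma\le1$. For a unit vector $e$ and $\Lambda\in\mathbb R$, define
$$h(e,\Lambda)=\frac{\Lambda e-\nabla G(e)}{\sqrt q},\qquad K(e)=\langle e,\nabla G(e)\rangle-G(e).$$
The map $(e,\Lambda)\mapsto h$ has Jacobian $q^{-d/2}|\det(\Lambda I-W(e))|$.

Suppose $\sqrt q\,e$ attains $D_q(h)$. The first- and second-order conditions give $h=h(e,\Lambda)$ for some $\Lambda$ with $W(e)\preceq\Lambda I$, and then
$$D_q(h)=\Lambda-K(e).$$

The field $K$ has mixture $\kappa(t)=\sum_k(k-1)^2\xi_kq^kt^k$, and $\kappa(1)=\sigma^2-\theta(q)$. The function $\Omega(\Lambda)-\lambda\Lambda$ has the unique maximizer $\Lambda_*=1/\lambda+\lambda\sigma^2$. Substituting these values,
$$q^{-d/2}\;\mathbb Ee^{\lambda dK(e)}\;e^{d(\Omega(\Lambda_*)-\lambda\Lambda_*)}=e^{df}. \tag{6}$$

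Let $\Pr_e$ be the law of $H$ reweighted by $e^{\lambda dK(e)}$. We have $d\,\mathrm{Cov}(K(e),H(u))=\theta(\sqrt q\langle e,u\rangle)$. So under $\Pr_e$,
$$H(u)=H^0(u)+\lambda\theta(\sqrt q\langle e,u\rangle),$$
where $H^0$ has the original law. This shift leaves $W(e)$ unchanged, adds $\lambda\sigma^2e$ to $\nabla G(e)$, and adds $\lambda\kappa(1)$ to $K(e)$.

Write $\nabla_\perp$ for the gradient projected onto $e^\perp$. Up to any fixed tolerance, with overwhelming $\Pr_e$-probability,
$$h(e,\Lambda_*)\approx\frac e{\lambda\sqrt q}-\nabla_\perp H^0(\sqrt q\,e),\qquad\|h(e,\Lambda_*)\|\approx r,\qquad\Lambda_*-K(e)\approx X_*, \tag{7}$$
where $X_*=1/\lambda+\lambda\theta(q)$. The middle estimate uses $\nabla_\perp H^0(\sqrt q\,e)\sim\mathcal N(0,\xi'(q)I_{d-1}/d)$.

*Proof of the upper bound in Proposition 8.* Work on the event $\mathcal E$ of Fact 5(b). There, all the multipliers $\Lambda$ and Hessians $W$ arising from $h\in B_R$ are bounded. The area formula and the independence in Fact 7 give
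$$\frac{\mathbb E\big[\mathbf 1_{\mathcal E}\int_{A_\eta}e^{-\lambda dD_q}\big]}{\mathrm{Vol}(B_1)}\le d\,q^{-d/2}\,\mathbb Ee^{\lambda dK(e)}\int_{-C}^Ce^{-\lambda d\Lambda}\,\mathbb E\big[\det(\Lambda I-W);\,-CI\preceq W\preceq\Lambda I\big]\,{\Pr}_e[h(e,\Lambda)\in A_\eta]\,d\Lambda .$$
When $|\Lambda-\Lambda_*|\le\eta\sqrt q/2$, the last probability is exponentially small by (7). For all other $\Lambda$, the exponent $\Omega(\Lambda)-\lambda\Lambda$ is below its maximum by a constant. By (5) and (6), the right side is at most $e^{d(f-c)}$. Markov's inequality and Lemma 9 finish the proof. ∎

### C. The Lower Bound

We must show that, under $\Pr_e$, no other part of the sphere gives a larger value. By (7), the function $H(u)+\langle h(e,\Lambda_*),u\rangle$ is uniformly close to
$$X(u)=H^0(u)-\langle\nabla_\perp H^0(\sqrt q\,e),u\rangle+\lambda\theta(\sqrt q\langle e,u\rangle)+\frac{\langle e,u\rangle}{\lambda\sqrt q}.$$

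**Lemma 10.** *Suppose $L:=\lambda q<\omega(q)$. Let $\varphi$ be admissible on $[q,1)$, with $\varphi(q)=L$ and $P_q(\varphi)<\infty$. For fixed $\eta,\tau\in(0,1)$, with overwhelming probability:*

*(a) $\max_{\|u\|=1}X(u)\le X_*+P_q(\varphi)+\eta$;*

*(b) $X(\sqrt q\,e')\le X_*-c(\tau)$ for all unit $e'$ with $\langle e,e'\rangle\le1-\tau$, where $c(\tau)>0$.*

*Proof.* For $t\in(-1,1)$, write $p=t^2$ and $s=t\sqrt q$. Consider the slice $u=te+\sqrt{1-p}\,v$, where $v\perp e$ is a unit vector. On it, $X$ has mean $\lambda\theta(s)+s/L$. As a function of $z=\langle v,v'\rangle$, its covariance is
$$\frac{\xi(p)+(1-p)\Delta z+\hat\xi_p(z)}d,\qquad\text{where }\Delta=\xi'(p)-2\xi'(s)+\xi'(q)\ge0 .$$

Extend $\varphi$ by the constant $L$ on $[0,q]$, and set
$$\gamma=\gamma(t)=\min\{\varphi(p),\omega(p)\}.$$
The function $\varphi\wedge\gamma$ is admissible on $[p,1)$ and equals $\gamma$ at $p$. Using it in (4), the maximum of $X$ on the slice is at most $U(t)/2+o_P(1)$, where
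$$U(t)=2\lambda\theta(s)+\frac{2s}L+\Delta\gamma+\int_p^1\Big(\xi''\cdot(\varphi\wedge\gamma)+\frac1{\varphi\wedge\gamma}\Big).$$
This function is locally Lipschitz. Since $\theta'(s)=s\xi''(s)$, for almost every $t$,
$$U'(t)=2\big(Lt-\sqrt q\,\gamma\big)\Big(\xi''(s)-\frac1{L\gamma}\Big)+\gamma'(t)\Big[\Delta+\int_{\{z>p\,:\,\varphi(z)>\gamma\}}\big(\xi''(z)-\gamma^{-2}\big)\,dz\Big]. \tag{8}$$

We determine the sign of each factor.

- The coefficients of $\xi''$ are nonnegative, so Cauchy–Schwarz gives $\xi''(s)\le\sqrt{\xi''(p)\xi''(q)}<1/(L\gamma)$.
- We have $\gamma\le L$, with equality when $|t|\le\sqrt q$. Hence $Lt-\sqrt q\,\gamma$ has the sign of $t-\sqrt q$.
- The square bracket is nonnegative. If $\gamma=\varphi(p)$, the domain of integration is empty. If $\gamma=\omega(p)$, the integrand is nonnegative because $\xi''$ increases.
- We have $\gamma'\ge0$ for $t<\sqrt q$ and $\gamma'\le0$ for $t>\sqrt q$.

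Thus $U$ is maximized at $t=\sqrt q$, where $U/2=X_*+P_q(\varphi)$. A finite grid of slices and Fact 5(a) extend the bound to the whole sphere. Since $X$ has variance $O(1/d)$, Gaussian concentration makes the probability overwhelming. This proves (a).

For (b), repeat the calculation with $\xi$ replaced by $\zeta$, $q$ by $1$, and $\varphi$ by the constant $\lambda$. Now $\gamma\equiv\lambda$ and $U(1)=2X_*$, and (8) becomes
$$U'(t)=2\lambda(t-1)\big(\zeta''(t)-\lambda^{-2}\big).$$
This is strictly positive for $t<1$, because $\lambda\sigma<1$. Conclude as before. ∎

**Lemma 11.** *Under the hypotheses of Lemma 10, w.h.p. $F(B_{r+1})\ge f-\lambda P_q(\varphi)-o(1)$.*

*Proof.* Fix $\eta>0$ and restrict $\Lambda$ to $[\Lambda_*,\Lambda_*+1/d]$. Call $(e,\Lambda)$ *good* if $h=h(e,\Lambda)$ has the following properties:

1. $\sqrt q\,e$ is the unique maximizer in $D_q(h)$.
2. $\det(\Lambda I-W(e))\ge e^{d(\Omega(\Lambda_*)-\eta)}$.
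3. $\|h\|\le r+1$ and $D(h)\le\Lambda_*-K(e)+P_q(\varphi)+\eta$.

Each pair is good with overwhelming $\Pr_e$-probability. Property 2 follows from Fact 7, since $\Lambda_*>2\sigma$. Property 3 follows from (7) and Lemma 10(a). For property 1, the objective has a critical point at $e$ with spherical Hessian $W(e)-\Lambda I\preceq-cI$, and its third derivatives are bounded. So $e$ is its unique maximizer on a cap of constant radius. Lemma 10(b) and (7) exclude all points outside that cap.

We now transfer this to the original law. Let $Z=\int e^{\lambda dK(e)}\,de$, where $de$ is the uniform probability measure on the sphere. The weights $w_k=\lambda^2k(k-1)\xi_kq^k$ sum to $\lambda^2\sigma^2\le1$ and are supported on odd $k\ge3$. Therefore
$$\lambda^2\kappa(t)=\sum_kw_k\Big(1-\frac1k\Big)t^k\le\max\Big\{\frac23|t|^3,|t|^5\Big\}\le\frac{t^2}2+\frac{t^4}4+\frac{t^6}6+\frac{t^8}8\le-\frac12\log(1-t^2).$$
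The inner product of two uniform unit vectors has density at most $C\sqrt d\,(1-t^2)^{(d-3)/2}$. It follows that $\mathbb EZ^2\le C\sqrt d\,(\mathbb EZ)^2$. The Paley–Zygmund inequality and Gaussian concentration of $\frac1d\log Z$ then give $Z\ge e^{-o(d)}\mathbb EZ$ w.h.p.

The integral of $e^{\lambda dK(e)}$ over pairs that are not good has expectation at most $e^{-cd}\,\mathbb EZ$. By Markov's inequality, w.h.p. the good pairs contribute at least $e^{-o(d)}\mathbb EZ$.

Property 1 makes $(e,\Lambda)\mapsto h$ injective on good pairs. Changing variables and using properties 2 and 3,
$$e^{dF(B_{r+1})}\ge q^{-d/2}\,\mathbb EZ\,\exp\big\{d\big(\Omega(\Lambda_*)-\lambda\Lambda_*-\lambda P_q(\varphi)-(1+\lambda)\eta-o(1)\big)\big\}.$$
Apply (6) and let $\eta\to0$. ∎

*Proof of the lower bound in Proposition 8.* For $\lambda'<\lambda$ we have $\lambda'q<\omega(q)$. So Lemma 11 applies with parameter $\lambda'$ and $\varphi=(\lambda'/\lambda)\varphi_q$. W.h.p. $D$ is bounded on $B_R$, so changing $\lambda'$ to $\lambda$ changes $F(B_R)$ by $O(\lambda-\lambda')$. Let $\lambda'\uparrow\lambda$. ∎

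## V. From the Gaussian Field to Tukey Depth

We now prove Theorem 1. By affine invariance of depth, take $\mu=0$ and $\Sigma=I$.

### A. The Box and the PTR Check

By Fact 4, w.h.p. every $y$ satisfies
$$\big|T_x(y)-n\Pr[\mathcal N(0,1)\ge\|y\|]\big|\le C\sqrt{nd}. \tag{9}$$
Hence the support of REM lies between $B_{1/2}$ and $B_1$. Depth is at most $0.31n$ outside $B_{1/2}$ and at least $0.45n$ on $B_{1/10}$. Either mechanism therefore leaves $B_{1/2}$ with probability at most $10^de^{o(\varepsilon n)-0.07\varepsilon n}=o(1)$. Up to $o(1)$ in total variation, both sample from $e^{\varepsilon T_x/2}$ on $B_{1/2}$.

The check in [1, Algorithm 2] finds the largest $k$ for which some $g>0$ satisfies
$$\frac{\mathrm{Vol}\{T_x\ge n/4-k-1\}}{\mathrm{Vol}\{T_x\ge n/4+k+g+1\}}\,e^{-g\varepsilon/2}\le\frac\delta{4e^{\varepsilon+2\varepsilon_p}} .$$
It passes if $k+\mathrm{Lap}(1/\varepsilon_p)\ge\log(1/2\delta)/\varepsilon_p$, and the overall privacy guarantee is $(\varepsilon+2\varepsilon_p,\delta)$.

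For $k=\lfloor n/8\rfloor$ and $g=\lfloor n/16\rfloor$, the volume ratio is at most $20^d$ by (9), so the inequality holds. The check therefore passes w.h.p. whenever $\varepsilon_pn/(1+\log(1/\delta))\to\infty$. This permits $\varepsilon_p=o(\varepsilon)$.

### B. Depth Near the Empirical Mean

Write $y=\bar x+ah$, and define
$$D_n(h)=\sqrt{\frac{2\pi}{nd}}\Big(\frac n2-T_x(y)\Big).$$
The density of $h$ is proportional to $e^{-\lambda dD_n(h)}$. Since $\|\bar x\|=(1+o_P(1))a$, (9) gives, for $\|y\|\le1/2$,
$$(1-\|y\|^2)\|h\|-C\le D_n(h)\le\|h\|+C. \tag{10}$$

For a finer estimate, set $\operatorname{sign}(0)=1$ and
$$H_n(u)=\frac1{\sqrt{nd}}\sum_{i=1}^n\Big(\langle x_i,u\rangle-\sqrt{\pi/2}\,\operatorname{sign}\langle x_i,u\rangle\Big).$$
By the arcsine law for Gaussian signs, $H_n$ has covariance exactly $\xi(\langle u,v\rangle)/d$ on the unit sphere.

Apply Fact 4 with $\tau=O(a)$. Uniformly over unit $u$ and $|t|\le(R+2)a$,
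$$\#\{i:\langle x_i,u\rangle\ge t\}=\frac n2+\frac12\sum_i\operatorname{sign}\langle x_i,u\rangle-\frac{nt}{\sqrt{2\pi}}+o_P(\sqrt{nd}).$$
Substitute $t=\langle y,u\rangle$ and minimize over $u$. Uniformly on $B_R$,
$$D_n(h)=\max_{\|u\|=1}\{H_n(u)+\langle h,u\rangle\}+o_P(1). \tag{11}$$

Define $F_n$ from $D_n$ as $F$ was defined from $D$. Appendix B proves the following comparison.

**Lemma 12.** *Fix $\lambda$ and $R$, and let $A\subseteq B_R$ be deterministic with positive volume. Then $F_n(A)-F(A)\to0$ in probability. If $A$ is a centered ball or annulus with fixed radii, then also $\inf_AD_n-\inf_AD\to0$ in probability.*

### C. Proof of Theorem 1

Appendix A proves the stated properties of $\rho$, as well as its continuity. We claim that the sampled point satisfies $\|h\|^2=\rho^2-1+o_P(\rho^2)$. Passing to subsequences, we may assume that $\lambda$ converges in $[0,\infty]$.

*Finite positive limit.* By (10), the mass outside $B_R$ vanishes for a large constant $R$. On $B_R$, replacing $\lambda$ by its limit changes $F_n$ by $o(1)$. Proposition 8 and Lemma 12 then show that each $A_\eta$ has vanishing mass. So $\|h\|\to r$ in probability, and $r^2=\rho^2-1$ by (3).

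*Limit zero.* Put $g=\lambda h$. Since $b\to0$, (10) gives $\lambda D_n(h)=\|g\|+o(1)$ uniformly for bounded $g$. It also gives $\lambda D_n(h)\ge\|g\|/2-o(1)$ on the whole domain. The radial exponent $\log t-t$ has its unique maximum at $t=1$, so $\lambda\|h\|\to1$. Also $\lambda\rho(\lambda)\to1$.

*Infinite limit.* Fix $\eta>0$ and let $A=\{\eta\le\|h\|\le R\}$. The field $H$ vanishes to third order at the origin. For any fixed $q\le1/4$, Lemma 9 and Fact 5(b), applied at $m=\sqrt q\,h/\|h\|$, give
$$\inf_AD\ge\sqrt q\,\eta-Cq^{3/2}+\Gamma(q)-o_P(1).$$
Extending $\varphi_q$ by a constant shows that $\Gamma(0)\le\Gamma(q)+Cq$. Choosing $q$ small, we get $\inf_AD\ge\Gamma(0)+c$ w.h.p., with $c$ independent of $R$. On the other hand, $D(0)\to\Gamma(0)$.

By (11), $D_n$ is within $o_P(1)$ of a $1$-Lipschitz function on $B_R$. Lemma 12 therefore gives $D_n\le\Gamma(0)+c/2$ on some ball of constant radius, and $D_n\ge\Gamma(0)+c-o(1)$ on $A$. For large $R$, (10) gives $D_n(h)\ge\Gamma(0)+c+\|h\|/4$ outside $B_R$. As $\lambda\to\infty$, the mass of $\{\|h\|\ge\eta\}$ vanishes. Also $\rho\to1$. This proves the claim.

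The sampling step of REM is translation equivariant. So $\tilde\mu-\bar x$ depends only on the centered data and the internal randomness, and it is independent of $\bar x$. Consequently
$$\|\tilde\mu\|^2=(1+o_P(1))\,a^2(1+\|h\|^2)=(1+o_P(1))\,\rho^2a^2 .$$
The law of this output is also rotation invariant. As its norm concentrates, its one-dimensional marginals are asymptotically $\mathcal N(0,\rho^2/n)$. The total variation bound of Section V-A carries these conclusions to BoxEM. ∎

## VI. Comparison with Other Scores

### A. Arbitrary Scores

*Proof of Theorem 2.* The inequality for $\rho$ is proved in Appendix A. For the lower bound, let $\gamma=n^{-1/2}$ and generate the data in three stages:

1. Draw $\mu\sim\mathcal N(0,I/d)$, so that $\|\mu\|\le2$ w.h.p.
2. Draw $z\sim\mathcal N(\mu,(1-\gamma)I/n)$.
3. Independently in each of the $d$ coordinates, draw $(x_i-z)_{i\le n}\sim\mathcal N(0,Q)$, where $Q=I_n-(1-\gamma)\mathbf 1\mathbf 1^\top/n$.

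Given $\mu$, the data are i.i.d. $\mathcal N(\mu,I)$. Given $z$, the mean $\mu$ is independent of the mechanism's sample $y$. Its conditional law is $\mathcal N(\beta z,(1-o(1))I/n)$, where $\beta\to1$. Hence
$$\|\tilde\mu-\mu\|^2=(1+o_P(1))\big(\|\tilde\mu-\beta z\|^2+a^2\big).$$
This proves the theorem when $\varepsilon$ is bounded below, since then $b=o(a)$. We may thus assume $\varepsilon\to0$. The display also shows that w.h.p. $\|z-\tilde\mu/\beta\|\le t$, for some $t>0$ with $t^2=(1+o(1))\alpha^2-a^2$.

Let $p(z,y)$ be the joint density, and let
$$V(z)=\frac{z-\tilde\mu/\beta}{\max\{t,\|z-\tilde\mu/\beta\|\}}.$$
We have $\|V\|\le1$. Its divergence is $d/t$ inside the ball of radius $t$ around $\tilde\mu/\beta$, and is nonnegative outside. Integration by parts in $z$ gives
$$(1-o(1))\frac dt\le\mathbb E\|\nabla_z\log p(z,y)\|\le d+\sum_{i=1}^n\mathbb E\|v_i\|. \tag{12}$$
Here $d$ bounds the contribution of the marginal density of $z$, while
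$$S_i=\sum_j(Q^{-1})_{ij}(x_j-z),\qquad v_i=\mathbb E[S_i\mid z,x_{-i},y].$$

Condition on $(z,x_{-i})$. Then $S_i\sim\mathcal N(0,(Q^{-1})_{ii}I)$, and $(Q^{-1})_{ii}\to1$. Observing $y$ reweights the law of $x_i$ by $e^{\phi_y(x_i)-\psi(x_i)}$, where $\phi_y$ is the scaled score and $\psi$ is the log normalizer. Each has range at most $\varepsilon/2$, so we may center both to lie in $[-\varepsilon/4,\varepsilon/4]$. Expanding the exponential,
$$v_i=\mathbb E[S_i\phi_y]-\mathbb E[S_i\psi]+O(\varepsilon^2),\qquad\|\mathbb E[S_i\phi_y]\|\le(1+o(1))\frac\varepsilon4\sqrt{\frac2\pi}.$$
The expectations are over $x_i$ with $y$ held fixed. Testing against unit vectors shows that both norm bounds are free of $d$.

The vector $\mathbb E[S_i\psi]$ does not depend on $y$, and $v_i$ has conditional mean zero. Therefore
$$\mathbb E\|v_i\|^2\le\mathbb E\big\|v_i+\mathbb E[S_i\psi]\big\|^2\le(1+o(1))\frac{\varepsilon^2}{8\pi}.$$
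Since $d=o(\varepsilon n)$, (12) yields $t\ge(1-o(1))b$. ∎

### B. Depth from a Few Directions

*Proof of Proposition 3.* Let $\mathcal P$ be the set of $y$ with $|\langle y-\mu,v\rangle|\le b$ for all $k$ chosen directions and all $d$ coordinate directions. It lies in the box. The volume bound of Carl and Pajor [25] and Gluskin [26] for intersections of slabs gives
$$\mathrm{Vol}(\mathcal P)^{1/d}\ge\frac{cb}{\sqrt{\log(2+k/d)}} .$$

The score is at most $n/2$ almost everywhere. By Fact 4 and $b\ge a$, it is at least $n/2-Cnb$ on $\mathcal P$. Since $\varepsilon nb=O(d)$, the output density is at most $C^d/\mathrm{Vol}(\mathcal P)$.

A ball of radius $\alpha$ has volume at most $(C\alpha/\sqrt d)^d$. Its mass therefore vanishes when $\alpha$ is a small enough constant multiple of $b\sqrt{d/\log(2+k/d)}$. ∎

## VII. Conclusions and Practical Guidance

Theorem 1 gives the error curve of the exact Tukey depth mechanisms, and Theorem 2 shows that changing the score can improve it only slightly. Both results are asymptotic and do not cover a fixed ratio $n/d$. The best score at intermediate $\lambda$ remains unknown, and we do not improve the running time of exact depth.

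**Choosing a Sample Size:** Formula (1) is a good guide on both sides of the transition. Evaluating the bounds (13) below numerically shows that it is always within 0.15% of $\rho(\lambda)a$. The cost of privacy equals the sampling error at $n\approx56\,d/\varepsilon^2$. For comparison, [1] reports comparable errors from about $n=75d$, in a single run with $d=10$, $\varepsilon=1$, and approximate depth. Bringing the total error within 10% of the nonprivate error takes $n\approx500\,d/\varepsilon^2$.

## Appendix A: Solving the Variational Problem

Direct differentiation gives
$$\frac{\omega''(t)}{\omega(t)}=\frac{3(1-2t^2)}{4t^2(1-t^2)^2}.$$
So $\omega$ is strictly convex before $t_0=1/\sqrt2$ and strictly concave after it. Also $\omega(t_0)=t_0$, and $\omega'\le\omega'(t_0)=-2$ everywhere. This inflection point causes the phase transition. The functional $P_q$ is strictly convex, so it has at most one minimizer.

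**The case $q\ge t_0$.** The function $\omega$ is admissible and minimizes the integrand pointwise. Thus $\varphi_q=\omega$ and $\chi(q)=\omega(q)$.

**The case $0\le q<t_0$.** For $p\in[t_0,1)$, let $\ell$ be the affine function with
$$\ell(p)=\omega(p),\qquad\ell(q)=\frac{p-q}{\omega(p)\,(\xi'(p)-\xi'(q))}.$$
Put $w=\ell^{-2}-\xi''$ on $[q,p]$. Then $\int_q^pw=0$, and $w$ has the sign of $\omega-\ell$. Define
$$J(p)=\int_q^p(p-t)\,w(t)\,dt .$$
At $p=t_0$, convexity forces $w$ to be positive and then negative, so $J(t_0)>0$. As $p\to1$, $\ell(q)$ has order $(1-p)^{-1/4}$, and
$$\int_q^p(p-t)\,\ell(t)^{-2}\,dt=O\Big(\ell(q)^{-2}\log\frac1{1-p}\Big)\to0 .$$
So $J$ is eventually negative. Choose a zero $p$ of $J$.

Now $w$ is orthogonal to all affine functions on $[q,p]$, so it changes sign at least twice. A strictly convex-then-concave function has at most three zeros. Hence $\omega-\ell$ has exactly the zeros $t_1<t_2<p$, with signs $+,-,+$ on $[q,p]$. Moreover $t_1<t_0<p$ and $\omega'(p)<\ell'$. The function $\varphi_q$ equal to $\ell$ on $[q,p]$ and to $\omega$ on $[p,1)$ is therefore admissible.

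To see that it is optimal, let $g(t)=\int_q^t(t-z)\,w(z)\,dz$. Both $g$ and $g'$ vanish at $q$ and at $p$, and the sign pattern of $w$ gives $g\ge0$. For any admissible $\varphi$, the inequality $1/\varphi\ge2/\varphi_q-\varphi/\varphi_q^2$ yields
$$2P_q(\varphi)\ge\int_q^1\frac2{\varphi_q}-\int_q^pw\varphi=\int_q^1\frac2{\varphi_q}-\int_q^pg\,d\varphi'\ge\int_q^1\frac2{\varphi_q}.$$
Equality holds at $\varphi_q$, so it is the minimizer.

The minimizer determines $p$. So the zero of $J$ is unique and depends continuously on $q$. As a chord of $\omega$, the line $\ell$ has slope at most $-2$, and it meets $\omega$ at $t_1<t_0$. Therefore
$$3/\sqrt2-2q\le\chi(q)<\omega(q)\qquad(0\le q<t_0).$$
The two bounds agree at $t_0$, so $\chi$ is continuous on $[0,1)$.

**The function $\rho$.** A solution of $\chi(q)=\lambda q$ exists by the intermediate value theorem. Since $\chi\le\omega$, every solution is at most
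$$q_+=(1+\lambda^{4/3})^{-1/2},$$
which is the solution of $\omega(q)=\lambda q$.

Let $\Psi(q)$ denote the right side of (3). Its derivative $\xi''(q)-(\lambda q)^{-2}$ is negative on $(0,q_+)$. By Proposition 8, all solutions give the same value of $r^2=\Psi(q)-1$. So the solution is unique, and hence continuous in $\lambda$.

For $\lambda\le1$ we have $q_+\ge t_0$, so $q=q_+$. Substitution gives $\Psi(q_+)=(1+\lambda^{-4/3})^{3/2}$.

For $\lambda>1$, the bounds on $\chi$ give $3/(\sqrt2(\lambda+2))\le q<q_+$. Hence
$$(1+\lambda^{-4/3})^{3/2}<\rho(\lambda)^2\le\Psi\Big(\frac3{\sqrt2(\lambda+2)}\Big). \tag{13}$$
As $\lambda\to\infty$ we have $q\sim\chi(0)/\lambda$, and so $\rho^2-1\sim1/(\chi(0)\lambda)$.

**The factor $2^{1/4}$.** We need $\rho^2\le\sqrt2\,(1+\lambda^{-2})$. For $\lambda\le1$, this is the power mean inequality. For $\lambda>1$, put $z=1-\sqrt2\,q\in(0,1)$. Use $1/\lambda=q/\chi(q)$ and $\chi(q)\ge(1+2z)/\sqrt2$ to get
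$$\frac{\rho^2}{\sqrt2}-1-\lambda^{-2}\le\frac1{\sqrt{1+2z-z^2}}-1+\frac{z(1-z)}{(1+2z)^2}\le-\frac{z(1-z)}{1+z-z^2}+\frac{z(1-z)}{(1+2z)^2}\le0 .$$
The second inequality uses $\sqrt{1+2z-z^2}\ge1+z-z^2$.

## Appendix B: Proof of Lemma 12

Let $\mathcal U$ be a $\tau$-net of the sphere with at most $(3/\tau)^d$ points, and fix $\beta\ge\lambda$. For $z\in\mathbb R^{\mathcal U}$, define
$$S_z(h)=\frac1{\beta d}\log\sum_{u\in\mathcal U}e^{\beta d(z_u+\langle h,u\rangle)},\qquad\tilde F(z)=\frac1d\log\frac1{\mathrm{Vol}(B_1)}\int_Ae^{-\lambda dS_z(h)}\,dh .$$
The soft maximum $S_z$ is within $\log(3/\tau)/\beta$ of the maximum over $\mathcal U$.

Passing from $\mathcal U$ to the sphere costs an amount whose expectation tends to zero with $\tau$. For $H$, this is Fact 5(a). For $H_n$, it follows up to an $o(1)$ term from Fact 4 and $\mathbb E\|\bar x\|\le a$. In view of (11), it suffices to compare $\tilde F(H_n)$ with $\tilde F(H)$ for fixed $\tau$ and $\beta$.

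Let $\langle\cdot\rangle_z$ denote the following average. First draw $h\in A$ with density proportional to $e^{-\lambda dS_z(h)}$. Then draw $u$ with probability proportional to $e^{\beta d(z_u+\langle h,u\rangle)}$. Derivatives of $S_z$ in a direction $w$ are scaled conditional cumulants of $w_u$. The chain rule and Hölder's inequality therefore give
$$|\partial_w^k\tilde F(z)|\le Cd^{k-1}\langle|w_u|^k\rangle_z\qquad(k=1,2,3).$$

Write $H$ as a sum of $n$ i.i.d. Gaussian fields. Its summands match those of $H_n$ in mean and covariance. Let $w$ be a summand of either kind, independent of $z$. Each $w_u$ is sub-Gaussian with parameter $O((nd)^{-1/2})$.

For $t\in[0,1]$, the density of $\langle\cdot\rangle_{z+tw}$ with respect to $\langle\cdot\rangle_z$ is
$$\frac{e^{\beta dtw_u}\,Y(h)^{-1-\lambda/\beta}}{\langle Y^{-\lambda/\beta}\rangle_z},\qquad\text{where }Y(h)=\langle e^{\beta dtw_u}\mid h\rangle_z .$$
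Since $d\le n$, every fixed exponential moment of $dw_u$ is bounded. By Jensen's inequality, each factor in this density has bounded moments of every fixed order under $\mathbb E\langle\cdot\rangle_z$. Hölder's inequality now yields
$$\mathbb E\langle|w_u|^k\rangle_{z+tw}\le C(nd)^{-k/2}.$$

Replace the $n$ summands one at a time and expand to third order. This gives
$$|\mathbb E\tilde F(H_n)-\mathbb E\tilde F(H)|\le Cn\,d^2(nd)^{-3/2}=C\sqrt{d/n}\to0 .$$
The first-derivative bound and the Efron–Stein inequality show that both variables have variance $O(1/d)$. This proves the first assertion.

For the second, let $A$ be a ball or annulus with fixed radii. For large $\lambda$, every point of $A$ is within $2/\lambda$ of a ball of radius $1/\lambda$ contained in $A$. Since $D$ is $1$-Lipschitz,
$$\inf_AD=-F(A)/\lambda+O(\log\lambda/\lambda).$$
By (11), the same holds for $D_n$ and $F_n$, up to $o_P(1)$. Apply the first assertion and then let $\lambda\to\infty$. ∎
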